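# Dynamic Lot Sizing on Arbitrarily Directed Trees: A Guarantee Logarithmic in the Number of Echelons, and a Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study uncapacitated multi-stage lot sizing with time-varying demand. Setup costs are constant over time, echelon holding costs are nonnegative and may vary over time, and there are no backlogs or lead times. For distribution trees with $k$ echelons, the best published guarantee we know of that depends only on $k$ is linear in $k$. We give a polynomial-time $O(\log k)$-approximation whenever the undirected version of the network is a tree, so that assembly and distribution may be mixed freely. The ratio is measured against the standard linear relaxation, and we prove that this relaxation has integrality gap $\Omega(\log k)$, even on distribution trees. For an arbitrary circuitless network with $N$ items and $T$ periods we obtain the ratio $\log_2\min\{N,T\}+4$. On trees we also approximate the best nested schedule within a factor of 4.

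**Keywords:** production planning, multi-echelon inventory, dynamic lot sizing, approximation algorithms, integrality gap.

## 1. INTRODUCTION

Consider a circuitless directed graph $G$ whose $N$ nodes are items. An arc $(m,n)$ means that making one unit of $n$ consumes $q_{mn}>0$ units of $m$. Every item may have external demand in each of the periods $1,\dots,T$. The *dynamic lot-sizing problem* $(D_G)$ is to meet all demand at minimum total setup and holding cost.

A *route* is a directed path, possibly a single node. The *depth* $k$ of $G$, or number of echelons, is the largest number of nodes on a route. Following Jackson and Roundy (1989), we call $G$ an *arbitrarily directed tree* if it becomes a tree when directions are ignored. Such a tree is a *distribution tree* if no node has two entering arcs, and an *assembly tree* if no node has two leaving arcs.

When demand is constant the theory is nearly complete. A convex relaxation in the reorder intervals can be rounded to a policy within about two percent of optimal, on any network (Maxwell and Muckstadt, 1985; Roundy, 1986). Jackson and Roundy (1989) showed that arbitrarily directed trees are a common setting for the fast algorithms known for assembly, distribution and joint replenishment systems.

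When demand varies the problem is NP-hard (Arkin, Joneja and Roundy, 1989), and these systems have been treated separately.

- Assembly systems with demand for the end item admit ratio 2 (Levi, Roundy and Shmoys, 2006).
- One-warehouse multi-retailer systems admit ratio 1.8 (Levi et al., 2008).
- Joint replenishment admits ratio 1.791 (Bienkowski et al., 2014).
- Distribution trees with monotone holding costs admit ratio $k$ (Stauffer, 2018).

A distribution problem is also a directed Steiner tree problem. This gives ratio $(NT)^\epsilon$ for any fixed $\epsilon>0$, up to a constant factor (Charikar et al., 1999). It gives ratio $O(\log NT)$ for serial systems, whose time-expanded network is planar (Friggstad and Mousavi, 2023). That reduction does not cover assembly. Another line of work treats joint setup costs without precedence between stocks (Cheung et al., 2016; Bosman and Olver, 2020; Levi, Perakis and Zhang, 2026).

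Under the assumptions of Section 2 we prove the following. All of the algorithms are deterministic and run in polynomial time.

1. On arbitrarily directed trees, $(D_G)$ can be approximated within $16\lfloor\log_2k\rfloor+33$, whatever the number of items and periods (Theorem 3.4).
2. The standard relaxation can be too low by a factor $\Omega(\log k)$ on distribution trees with time-varying holding costs (Theorem 6.1). Its worst-case gap on trees is therefore $\Theta(\log k)$.
3. On every circuitless network, $(D_G)$ can be approximated within $\log_2\min\{N,T\}+4$, even when there are exponentially many routes (Theorem 7.2).
4. On arbitrarily directed trees, the best nested schedule can be approximated within 4 (Theorem 7.3).

We know of no earlier logarithmic guarantee for networks of unrestricted depth that mix assembly and distribution.

Section 2 states the assumptions. Section 3 reduces the main result to a rounding theorem, Section 4 gives the rounding algorithm, and Section 5 proves it valid. Section 6 constructs the lower bound. Section 7 treats general networks and nested schedules, and Section 8 concludes.

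## 2. ASSUMPTIONS

**ASSUMPTION 2.0:** Item $n$ has known demand $d_{nt}\ge0$ in period $t$. There are no capacities, lead times, backlogs or initial stocks.

**ASSUMPTION 2.1:** Each period in which $n$ is produced incurs a setup cost $K_n\ge0$ that does not depend on the period. There are no other production costs.

**ASSUMPTION 2.2:** Each unit of echelon stock of $n$ at the end of period $u$ costs $h_{nu}\ge0$. Echelon stock includes the units of $n$ contained in stocks of downstream items.

A *schedule* $X$ assigns to each node a set $X_n\subseteq\{1,\dots,T\}$ of setup periods. A *window* is a triple $(\rho,r,t)$ consisting of a route $\rho=(n_1,\dots,n_\ell)$ and two periods. A *chain* in this window is a sequence
$$r\le s_1\le\dots\le s_\ell\le t.$$
The schedule *spans* the window if some chain has $s_i\in X_{n_i}$ for all $i$. A window with $t<r$ has no chains.

Let $q_\rho$ be the product of the coefficients $q_{mn}$ along $\rho$. For $2\le r\le t$, the *penalty* of the window is
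$$\pi(\rho,r,t)=q_\rho\,d_{n_\ell t}\,h_{n_1,r-1}.$$
Sums of penalties always range over $2\le r\le t$.

**PROPOSITION 2.3:** Demand can be met with the setups $X$ if and only if $X$ spans $(\rho,1,t)$ whenever the last node of $\rho$ has positive demand in period $t$. In that case the least total cost is
$$\operatorname{cost}(X)=\sum_nK_n|X_n|+\sum_{(\rho,r,t)\text{ not spanned}}\pi(\rho,r,t).\tag{2.1}$$

**PROOF:** In any production plan, trace each unit of demand back to the production of its components. Then $q_\rho d_{n_\ell t}$ units of $n_1$ reach the demand of $n_\ell$ in period $t$ along $\rho$, and each of them follows a chain of setup periods. If $(\rho,r,t)$ is not spanned, all of these units are made before period $r$. They are then in echelon stock at the end of period $r-1$. This proves necessity, and shows that (2.1) is a lower bound.

Conversely, make every unit in the last setup period that is no later than its use. Each unit then follows the latest chain available on its route, and (2.1) is attained. □

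## 3. THE RELAXATION AND THE WIDTH OF A WINDOW

In Sections 3–6, $G$ is an arbitrarily directed tree, so there is at most one route $\rho_{mn}$ from $m$ to $n$. For numbers $y_{ns}\ge0$ write $y_n[r,t]=\sum_{s=r}^ty_{ns}$ and $Y_n=y_n[1,T]$.

We use the usual facility-location, or multicommodity, relaxation in cumulative form. For each $d_{nt}>0$ and each $m$ with a route to $n$, the variable $z^{nt}_m(r)$ is the fraction of the required amount of $m$ that is made in periods $r,\dots,t$.

$$(LP_G)\qquad\text{minimize}\quad\sum_nK_nY_n+\sum_{m,n,r,t}\pi(\rho_{mn},r,t)\,\bigl(1-z^{nt}_m(r)\bigr)$$

subject to $y\ge0$ and
$$z^{nt}_m(1)=1,\qquad z^{nt}_m(t+1)=0,\tag{3.1}$$
$$0\le z^{nt}_m(r)-z^{nt}_m(r+1)\le y_{mr},\tag{3.2}$$
$$z^{nt}_m(r)\le z^{nt}_{m'}(r)\quad\text{if }(m,m')\text{ is the first arc of }\rho_{mn}.\tag{3.3}$$

A feasible schedule gives a solution of equal cost: let $y$ indicate the setups and let $z$ indicate the spanned windows.

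Given $y$, a *packing* in a window assigns nonnegative weights to its chains so that, for all $i$ and $s$, the chains with $s_i=s$ have total weight at most $y_{n_is}$. The *width* $F(\rho,r,t)$ is the largest total weight of a packing.

**LEMMA 3.1:** Let $\rho$ end at $n$.

(a) $F(\rho,r,t)$ is nondecreasing in $t$.

(b) Appending a node to $\rho$ does not increase $F(\rho,r,t)$.

(c) If $u\le u'$, then $F(\rho,r,u'-1)\le F(\rho,r,u-1)+y_n[u,u'-1]$.

**PROOF:** Part (a) is immediate. For (b), delete the last entry of every chain. For (c), the chains that end in one of the periods $u,\dots,u'-1$ have total weight at most $y_n[u,u'-1]$. □

**LEMMA 3.2:** Every feasible solution of $(LP_G)$ satisfies $F(\rho_{mn},r,t)\ge z^{nt}_m(r)$.

**PROOF:** For $\theta\in(0,1]$ and a node $j$ of the route, let $s_j(\theta)$ be the largest $s$ with $z^{nt}_j(s)\ge\theta$. By (3.3) these periods are nondecreasing along the route. By (3.2) the set of $\theta$ with $s_j(\theta)=s$ has length at most $y_{js}$. The values $\theta\le z^{nt}_m(r)$ therefore give a packing of the required weight. □

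Let $L=\lfloor\log_2k\rfloor$. The central result is the following.

**THEOREM 3.3:** Let $G$ be an arbitrarily directed tree of depth $k$, and let $y\ge0$. In polynomial time one can find a schedule that spans every window of width at least 1 and satisfies
$$|X_n|\le16(L+2)\,Y_n\quad\text{for every node }n.$$

**PROOF:** Section 5.

**THEOREM 3.4:** Under Assumptions 2.0–2.2, on an arbitrarily directed tree, one can find in polynomial time a feasible schedule whose cost is at most $16L+33$ times the optimal value of $(LP_G)$.

**PROOF:** Let $(y,z)$ be optimal. Put $\gamma=16(L+2)$ and $\alpha=\gamma/(\gamma+1)$, and apply Theorem 3.3 to $y/\alpha$. Then $|X_n|\le(\gamma+1)Y_n$.

By Lemma 3.2, every window with $z^{nt}_m(r)\ge\alpha$ is spanned. Taking $r=1$ shows that $X$ is feasible. An unspanned window with positive penalty has $1-z^{nt}_m(r)>1/(\gamma+1)$. Hence each term of (2.1) is at most $\gamma+1$ times the corresponding term of $(LP_G)$. □

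## 4. THE BAND ALGORITHM

We first treat distribution trees, working from the root downward. The difficulty is that a node with small $Y_n$ cannot afford to copy all of its supplier's setups. Each setup it drops delays some material. If such a delay used up a fixed amount of width at every echelon, we would need about $k$ setups per unit of $y$.

The algorithm sorts the setups into *bands* $B^0,\dots,B^L\subseteq\{1,\dots,T\}$. The band number records how much width has been used. A band can be thinned at any number of successive echelons without using more. A setup can also be dropped in favor of a nearby later setup in a higher band.

Bands are combined according to a binary counter, as in Bentley and Saxe (1980). Absorbing low bands into high ones was suggested by the quantile summaries of Greenwald and Khanna (2001).

Let $\delta=1/(L+2)$. At node $n$ define
$$\operatorname{cell}(u)=\bigl\lfloor y_n[1,u-1]/\delta\bigr\rfloor .$$
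The periods with a common value of this function form a *cell*. For $u\le u'$ we have
$$y_n[u,u'-1]<\bigl(\operatorname{cell}(u')-\operatorname{cell}(u)+1\bigr)\,\delta.\tag{4.1}$$
An *entry* is a pair $(\beta,u)$ with $u\in B^\beta$. Its *key* is $\beta-\operatorname{cell}(u)$.

**ALGORITHM 4.1:** Choose the setups at node $n$ of a distribution tree.

*Input:* The vector $y_n$; the number $i$ of nodes on the route from the root to $n$; and the final bands of the supplier of $n$, all empty if $n$ is the root.

*Output:* The bands of $n$, and $X_n=B^0\cup\dots\cup B^L$.

*Method:*

1. **PROMOTE.** Let $2^j$ be the largest power of two dividing $i$. Empty the bands $B^0,\dots,B^{j-1}$, and set $B^j=\{1,\dots,T\}$.
2. **THIN.** For each band and each cell, keep only the first and the last period of that band in that cell.
3. **ABSORB.** While there are entries $(\beta,u)$ and $(\beta',u')$ with $u\le u'$ and $\operatorname{key}(\beta',u')\ge\operatorname{key}(\beta,u)+2$, delete $(\beta,u)$.

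Table 1 gives an example with $T=8$ and $i=7$. Periods 1–6 form cell 0, and periods 7–8 form cell 1. The entry $(2,6)$ absorbs $(0,1)$ and $(0,6)$, leaving $X_n=\{2,3,6,7,8\}$.

| | $B^0$ | $B^1$ | $B^2$ |
|---|---|---|---|
| Input | — | 3, 7 | 2, 4, 5, 6 |
| After PROMOTE | 1, …, 8 | 3, 7 | 2, 4, 5, 6 |
| After THIN | 1, 6, 7, 8 | 3, 7 | 2, 6 |
| After ABSORB | 7, 8 | 3, 7 | 2, 6 |

Table 1. One Application of Algorithm 4.1.

To pass to arbitrarily directed trees we use the node classification of Jackson and Roundy (1989). Choose any node as the root of the undirected tree. A node is *upper* if the arc joining it to its parent points toward the parent. All other nodes, including the root, are *lower*. The upper nodes induce a forest of assembly trees, and the lower nodes induce a forest of distribution trees.

**ALGORITHM 4.2:** The Band Algorithm.

*Input:* An arbitrarily directed tree and $y\ge0$.

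*Output:* A schedule $X$.

*Method:*

1. In each component of lower nodes, apply Algorithm 4.1 to the vector $2y$, treating suppliers before their customers.
2. In each component of upper nodes, reverse the arcs and the order of the periods, do the same, and reverse the periods back.
3. Replace $X_n$ by the empty set wherever $2Y_n<1$.

A node never has more than $(L+1)T$ entries, so the running time is polynomial.

## 5. VALIDITY OF THE BAND ALGORITHM

Sections 5.1 and 5.2 concern Algorithm 4.1, applied with an arbitrary vector $y\ge0$ to a distribution tree of depth at most $k$. Section 5.3 proves Theorem 3.3.

### 5.1 Wide Windows Are Spanned

A *release* at $n$ is a pair $p=(m,r)$, where $m$ has a route to $n$ and $r$ is a period. Write $F_p(t)=F(\rho_{mn},r,t)$.

**LEMMA 5.1:** After node $n$ is processed, each release $p=(m,r)$ at $n$ can be assigned to an entry $(\beta,u)$ so that:

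(a) some chain of setups along $\rho_{mn}$ starts no earlier than $r$ and ends at $u$;

(b) $F_p(u-1)\le(\beta+1)\delta$;

(c) $F_p(v-1)\le\beta\delta$ for every $v\in B^\beta$ with $v<u$.

**PROOF:** We use induction from the root. Begin with the supplier's assignment. By Lemma 3.1(b), properties (b) and (c) still hold when the routes are extended to $n$. We show that each step preserves them. By Lemma 3.1(a), the single inequality
$$F_p(u-1)\le\beta\delta\tag{5.1}$$
implies both.

*PROMOTE.* After the $i$th node of a route from the root is processed, $B^\beta$ can be nonempty only if the binary digit of $i$ with value $2^\beta$ is 1. This follows by induction, because THIN and ABSORB only delete entries. Consequently $B^j$ is empty on input. Also $j\le L$.

Move each release from an entry $(\beta,u)$ with $\beta<j$ to $(j,u)$. Since $\beta+1\le j$, property (b) gives (5.1) at the new entry. Assign each new release $(n,r)$ to $(j,r)$. It satisfies (5.1) because $F_p(r-1)=0$.

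*THIN.* Let $v$ and $w$ be the first and last periods of $B^\beta$ in some cell. Suppose that $p$ is assigned to $(\beta,u)$ with $v<u<w$, and move it to $(\beta,w)$. By (c), Lemma 3.1(c) and (4.1),
$$F_p(w-1)\le F_p(v-1)+y_n[v,w-1]\le(\beta+1)\delta .$$
So (b) holds. Every surviving period of $B^\beta$ before $w$ is at most $v$, so (c) holds too. Releases that do not move keep both properties, since the bands only shrink.

*ABSORB.* When $(\beta,u)$ is deleted because of $(\beta',u')$, move its releases to $(\beta',u')$. For each of them, (b), Lemma 3.1(c) and (4.1) give
$$F_p(u'-1)\le\bigl(\beta+2+\operatorname{cell}(u')-\operatorname{cell}(u)\bigr)\delta\le\beta'\delta .$$
The last inequality is the condition on the keys. Thus (5.1) holds at the new entry.

No step moves a release to an earlier period, and its final period belongs to $X_n$. Appending that period to the supplier's chain, or starting a chain if $m=n$, proves (a). □

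**COROLLARY 5.2:** Every window of width at least 1 is spanned.

**PROOF:** Let the window be $(\rho_{mn},r,t)$, and let $p=(m,r)$ be assigned at $n$ to $(\beta,u)$. Then
$$F_p(u-1)\le(L+1)\delta<1\le F_p(t).$$
Hence $u\le t$, and Lemma 5.1(a) applies. □

### 5.2 The Number of Setups

**PROPOSITION 5.3:** If $Y_n\ge1$, then $|X_n|\le8(L+2)Y_n$.

**PROOF:** Number the cells that contain surviving entries $1,\dots,J$, in order of time. Then $J\le Y_n/\delta+1$. Let $\kappa_i^+$ and $\kappa_i^-$ be the largest and smallest keys in the $i$th of these cells.

Within a cell, the key determines the band. After THIN, the cell therefore contains at most $2(\kappa^+_i-\kappa^-_i+1)$ entries. Since ABSORB has terminated, $\kappa^+_{i+1}\le\kappa^-_i+1$. Finally, $\kappa^+_1\le L$ and $\kappa^-_J\ge-Y_n/\delta$. The sum telescopes:
$$|X_n|\le2\sum_{i=1}^J(\kappa_i^+-\kappa_i^-+1)\le2(\kappa_1^+-\kappa_J^-+2J-1)\le2(L+1)+6Y_n/\delta .$$
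The result follows from $1/\delta=L+2$ and $Y_n\ge1$. □

### 5.3 Proof of Theorem 3.3

Proposition 5.3, applied to $2y$, and Step 3 of Algorithm 4.2 give the bound on $|X_n|$.

Reversing both the arcs and the periods preserves chains, packings and widths. So Corollary 5.2 holds in the upper components as well as in the lower ones.

Take a window $(\rho,r,t)$ of width at least 1 for $y$. It has a packing of weight 2 for $2y$. Every node of $\rho$ has $Y_n\ge1$, so Step 3 does not affect these nodes.

A simple path in a rooted tree first approaches the root and then recedes from it. The nodes of $\rho$ before the turning point are upper, and those after it are lower. Whatever the class of the turning point, $\rho$ consists of a route $\rho'$ of upper nodes followed by a route $\rho''$ of lower nodes. If either is empty, Corollary 5.2 finishes the proof.

Otherwise, consider the period that each chain of the packing uses at the last node of $\rho'$. Let $e$ be a weighted median of these periods. The chains for which the period is at most $e$ have weight at least 1, and they restrict to a packing in $(\rho',r,e)$. The chains for which it is at least $e$ also have weight at least 1, and they restrict to a packing in $(\rho'',e,t)$.

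Both windows are spanned, by Corollary 5.2. Concatenating their chains of setups spans $(\rho,r,t)$. □

## 6. A MATCHING LOWER BOUND

**THEOREM 6.1:** Let $\nu$ be a positive integer and let $k=3^{100\nu}$. There is an instance on a distribution tree of depth $k$, satisfying Assumptions 2.0–2.2, in which $(LP_G)$ has value at most $102k$ and every feasible schedule costs at least $\nu k$.

The holding costs in this instance vary over time. The construction repeatedly narrows an interval of time, in the spirit of the lower bound for quantile summaries of Cormode and Veselý (2020). Here the choices are random and do not depend on the schedule.

### 6.1 The Instance

A *run of rank $j$* takes an input interval $[a,b)$, creates $3^j$ nodes in sequence, and returns a random subinterval of its input.

A run of rank 0 creates one node $v$. Its *base period* is $a_v=a$ and its *release period* is $r_v=(a+b)/2$. The run returns $[a,r_v)$.

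A run $\Gamma$ of rank $j\ge1$ consists of three runs of rank $j-1$ followed by a coin toss.

1. Perform $\Gamma_1$ on the input. Let $[a_1,b_1)$ be its output, and let $c_\Gamma$ be the midpoint of that output.
2. Perform $\Gamma_2$ on $[a_1,c_\Gamma)$. Let $[a_2,b_2)$ be its output.
3. Perform $\Gamma_3$ on $[a_2,b_2)$.
4. With probability $2/3$, return the output of $\Gamma_3$. With probability $1/3$, *jump* and return $[c_\Gamma,b_1)$.

All coins are independent. Let $T=2^{2k}$, and perform a run of rank $100\nu$ on $[1,T+1)$. There are fewer than $2k$ halvings, so all endpoints are integers. Let $t$ be the left end of the final output.

The left ends of the successive inputs and outputs never decrease. This gives two properties.

**PROPERTY 1:** The base periods are nondecreasing in order of creation, and all are at most $t$.

**PROPERTY 2:** Suppose that $\Gamma$ jumps and $v$ belongs to $\Gamma_2$ or $\Gamma_3$. Then $a_v<r_v<c_\Gamma\le t$, and $c_\Gamma\le a_w$ for every node $w$ created after $\Gamma$.

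The network is the tree of histories. A node of the network is a position in the sequence, together with the results of all coins tossed before that position is created. Its supplier is the node created just before it. Each complete outcome determines a route of $k$ nodes from the root. The data are as follows.

- All coefficients $q_{mn}$ equal 1.
- $K_v$ is the probability of the history of $v$.
- $h_{v,r_v-1}=1$, and the other holding costs of $v$ are zero.
- An outcome of probability $P$ contributes a demand of $Pk\,2^{-130\nu}$ at its last node, in its period $t$.

Thus the setup cost of a schedule is the expected number of setups on the random route. Its holding cost is $k2^{-130\nu}$ times the expected number of nodes $v$ for which $r_v\le t$ and the window from $v$ to the last node, with periods $r_v$ and $t$, is not spanned.

### 6.2 A Cheap Fractional Solution

For each node $v$, put one unit of $y_v$ at $a_v$. For each run $\Gamma$ with $v$ in $\Gamma_2$ or $\Gamma_3$, add $1/\nu$ at $c_\Gamma$. These periods are determined by the history of $v$. Then $Y_v\le101$, so the fractional setup cost is at most $101k$.

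Fix an outcome. The *credit* of $v$ is the number of runs $\Gamma$ that jump and have $v$ in $\Gamma_2$ or $\Gamma_3$.

Suppose that $v$ has credit at least $\nu$, and choose $\nu$ such runs. For each chosen $\Gamma$, use period $c_\Gamma$ at the nodes from $v$ to the last node of $\Gamma$, and use the base period at every other node. By Properties 1 and 2 this is a chain. Give each of these chains weight $1/\nu$. Together they respect $y$, so they define a solution of (3.1)–(3.3) for this demand with $z_v(r_v)=1$. The chain of base periods, with weight 1, is also a solution.

For fixed $y$, each of the constraints (3.1)–(3.3) fixes a variable or bounds a difference of two variables. Their solutions are therefore closed under pointwise maximum. So a single solution has $z_v(r_v)=1$ for every node of credit at least $\nu$. Only the other nodes contribute holding cost.

Each additional rank multiplies $\mathbb E\sum_v10^{-\operatorname{credit}(v)}$ by $1+2\left(\frac23+\frac1{30}\right)=2.4$. Hence
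$$\mathbb E\,\bigl|\{v:\operatorname{credit}(v)<\nu\}\bigr|\le10^\nu\,(2.4)^{100\nu}\le2^{130\nu}.\tag{6.1}$$
The fractional holding cost is thus at most $k$, and the value of $(LP_G)$ is at most $102k$.

### 6.3 Every Schedule Is Expensive

Fix a feasible schedule with setup cost $S$. We may assume that $S\le\nu k$.

Let a run $\Gamma$ have output $[a,b)$. A node $v$ of $\Gamma$ is *pending* in $\Gamma$ if no chain of setups from $v$ to the last node of $\Gamma$ starts at or after $r_v$ and ends before $b$. Let $A(\Gamma)$ be the number of pending nodes. In rank 0, $A(\Gamma)=1$.

Call a run $\Gamma$ of positive rank *open* if every node of $\Gamma_3$ has a setup in $[b_2,b_1)$. Write $A_i=A(\Gamma_i)$.

**LEMMA 6.2:** Always $A(\Gamma)\ge A_1$. If $\Gamma$ does not jump, then $A(\Gamma)\ge A_1+A_2+A_3$. If $\Gamma$ jumps and is not open, then $A(\Gamma)\ge A_1+A_2$.

**PROOF:** Periods do not decrease along a chain. The output of $\Gamma$ always lies inside the output of $\Gamma_1$. Without a jump it lies inside all three outputs. This proves the first two claims.

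For the third, let $v$ be pending in $\Gamma_2$. Any chain of setups that starts at $v$ at or after $r_v$ reaches $\Gamma_3$ no earlier than $b_2$. Some node of $\Gamma_3$ has no setup in $[b_2,b_1)$, so the chain ends no earlier than $b_1$. □

In particular $A(\Gamma)\ge1$ for every run. Put $\ell_i=\log_2A_i$ and $\bar\ell=(\ell_1+\ell_2+\ell_3)/3$. Condition on everything that precedes the coin of $\Gamma$. This fixes the $\ell_i$ and whether $\Gamma$ is open.

We now use the inequality of the arithmetic and geometric means. If $\Gamma$ is not open, the conditional expectation of $\log_2A(\Gamma)$ is at least
$$\frac13\Bigl(1+\frac{\ell_1+\ell_2}2\Bigr)+\frac23\Bigl(\frac32+\frac{\ell_1+\ell_2}4+\frac{\ell_3}2\Bigr)=\bar\ell+\frac43 .$$
If $\Gamma$ is open, it is at least
$$\frac13\,\ell_1+\frac23\Bigl(1+\frac{\ell_2+\ell_3}2\Bigr)=\bar\ell+\frac23 .$$

Let $A$ be the number of pending nodes in the outermost run, and let $|\Gamma|$ be the number of nodes of $\Gamma$. Applying these inequalities at every positive rank gives
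$$\mathbb E\log_2A\ \ge\ \sum_\Gamma\frac{|\Gamma|}k\Bigl(\frac43-\frac23\Pr[\Gamma\text{ is open}]\Bigr).\tag{6.2}$$
The runs of each rank partition the route, so $\sum_\Gamma|\Gamma|/k=100\nu$.

An open run accounts for $|\Gamma|/3$ setups, one in $[b_2,b_1)$ at each node of $\Gamma_3$. No setup is counted twice, because every run contained in $\Gamma_3$ uses only periods in $[a_2,b_2)$. Hence $\sum_\Gamma|\Gamma|\Pr[\Gamma\text{ is open}]\le3S$. By (6.2),
$$\mathbb E\log_2A\ge\frac{400\nu}3-\frac{2S}k\ge131\nu .$$
Jensen's inequality gives $\mathbb EA\ge2^{131\nu}$.

A pending node incurs holding cost unless $r_v>t$. By Property 2, a node with $r_v>t$ has credit zero. By (6.1), the expected number of such nodes is at most $2^{130\nu}$. The holding cost is therefore at least
$$k\,2^{-130\nu}\bigl(2^{131\nu}-2^{130\nu}\bigr)=k(2^\nu-1)\ge\nu k .$$
This proves Theorem 6.1. □

## 7. GENERAL NETWORKS AND NESTED SCHEDULES

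### 7.1 General Circuitless Networks

Now let $G$ be any circuitless network. A window can be spanned only if every node of its route has a setup between its two periods. This gives the relaxation

$$(R_G)\qquad\text{minimize}\quad\sum_nK_nY_n+\sum_{\rho,r,t}\pi(\rho,r,t)\,\max_{m\in\rho}\bigl(1-y_m[r,t]\bigr)^+$$

subject to $0\le y\le1$, and to $y_m[1,t]\ge1$ whenever $m$ has a route to a node with positive demand in period $t$. The maximum over a route parallels the constant-demand relaxation of Roundy (1986).

Although there may be exponentially many routes, $(R_G)$ can be solved in polynomial time. Fix $r$ and $t$, and order the nodes $m_1,\dots,m_N$ by nonincreasing $\zeta_m=(1-y_m[r,t])^+$. Let $W_i$ be the total penalty of the windows $(\rho,r,t)$ whose routes avoid $m_1,\dots,m_i$. Then $W_i=\sum_nd_{nt}g_n$, where $g_n=0$ at the excluded nodes and
$$g_n=h_{n,r-1}+\sum_{\text{arcs }(m,n)}q_{mn}\,g_m$$
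at the others.

The pair $(r,t)$ contributes $\sum_i(W_{i-1}-W_i)\zeta_{m_i}$ to the objective. Keep these coefficients fixed and replace each $\zeta_m$ by its active linear piece. Summing over $(r,t)$ and adding the setup term gives a linear minorant of the objective that is tight at $y$. It comes from a finite family of polynomial encoding length. The equivalence of separation and optimization (Grötschel, Lovász and Schrijver, 1988) then gives an exact polynomial-time solution.

The rounding rests on the following lemma. Its proof uses the bisection method for weighted search trees (Mehlhorn, 1977). Related divisions of the time axis appear in Bosman and Olver (2020). Antoniadis et al. (2021) give a logarithmic approximation for a geometric problem that is close to spanning windows on a single route.

**LEMMA 7.1:** Let $\lambda=\log_2\min\{N,T\}+3$, and let $O_1,\dots,O_N$ be sets of periods. In polynomial time one can find sets $X_n$ with $|X_n|\le\lambda|O_n|$ and the following property. Every interval $I$ of periods contains a period that belongs to $X_n$ for all $n$ such that $O_n$ meets $I$.

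**PROOF:** Suppose first that $N\le T$. Give period $s$ the weight
$$w(s)=\frac1N\sum_{n:\,s\in O_n}\frac1{|O_n|}.$$
The weights sum to at most 1. Starting at 0, lay out consecutive half-open segments of lengths $w(1),\dots,w(T)$ in $[0,1)$. The *level* of $s$ is the least $j\ge0$ such that its segment contains a multiple of $2^{-j}$. It is infinite if the segment is empty.

Between two periods of the same finite level lies a period of smaller level. Hence every interval $I$ that meets some $O_n$ has a unique period $e(I)$ of least level. Put
$$X_n=\{e(I):I\cap O_n\ne\emptyset\}.$$
These sets have the stated property.

To count $X_n$, assume that $O_n$ is nonempty and let $j_0=\lfloor\log_2|O_n|\rfloor$. At most $2^{j_0}\le|O_n|$ periods have level at most $j_0$.

Now fix $s\in O_n$. Its level is at most $\lceil\log_2(N|O_n|)\rceil$, and so is the level of $e(I)$ for every $I$ containing $s$. If $I$ and $I'$ both contain $s$, and $e(I)$ and $e(I')$ have the same level, then uniqueness in $I\cup I'$ gives $e(I)=e(I')$. So $s$ accounts for at most $\log_2N+2$ periods of level above $j_0$. This proves the bound.

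If $T<N$, use $w(s)=1/T$ instead. There are then at most $\log_2T+2$ levels, and each $s\in O_n$ accounts for at most one period of each. □

**THEOREM 7.2:** Under Assumptions 2.0–2.2, on any circuitless network, one can find in polynomial time a feasible schedule whose cost is at most $\log_2\min\{N,T\}+4$ times the optimal value of $(R_G)$.

**PROOF:** Let $y$ solve $(R_G)$ and put $\alpha=\lambda/(\lambda+1)$. Let $O_n$ consist of the periods $u$ with
$$\lfloor y_n[1,u]/\alpha\rfloor>\lfloor y_n[1,u-1]/\alpha\rfloor .$$
Then $|O_n|\le Y_n/\alpha$, and $O_n$ meets every interval with $y_n[r,t]\ge\alpha$. Lemma 7.1 gives sets with $|X_n|\le(\lambda+1)Y_n$.

If $y_m[r,t]\ge\alpha$ at every node of $\rho$, these nodes have a common setup period in $[r,t]$, so the window is spanned. In particular $X$ is feasible. For every other window, $(R_G)$ pays at least the fraction $1-\alpha=1/(\lambda+1)$ of the penalty. □

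### 7.2 Nested Schedules on Trees

A schedule is *nested* if $X_m\subseteq X_n$ for every arc $(m,n)$. A nested schedule spans a window exactly when the first node of the route has a setup in it. The cost (2.1) is then separable over the nodes, which are linked only by the variable upper bounds
$$y_{ms}\le y_{ns}\quad\text{for all arcs }(m,n)\text{ and all periods }s.\tag{7.1}$$
This is the direct dynamic counterpart of the problem of Jackson and Roundy (1989). On general networks it is a submodular joint replenishment problem, for which Bosman and Olver (2020) obtain the ratio $O(\log\log\min\{N,T\})$.

**THEOREM 7.3:** Under Assumptions 2.0–2.2, on an arbitrarily directed tree, one can find in polynomial time a feasible nested schedule that costs at most four times as much as the best nested schedule.

**PROOF:** Solve $(R_G)$ with (7.1) added, and let $\alpha=3/4$. For each node $n$, spread the mass $y_{ns}$ uniformly over the real interval $(s-1,s]$. A finite set $P\subset(0,T)$ divides $[0,T]$ into *gaps*. Call $P$ *good for $n$* if

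(a) every gap has mass at most $\alpha$;

(b) every two consecutive gaps have total mass greater than $\alpha/2$;

(c) every three consecutive gaps have total mass greater than $\alpha$.

An inclusion-minimal set satisfying (a) is good, since any two consecutive gaps then have mass greater than $\alpha$. Choose such a set at the root and work outward. Let $P$ be the good set of the parent of $n$.

If $n$ is upper, its masses are no larger than its parent's, so $P$ satisfies (a) for $n$. Let $P_n$ be a minimal subset of $P$ that satisfies (a).

If $n$ is lower, its masses are no smaller, so $P$ satisfies (b) and (c) for $n$. Form $P_n\supseteq P$ by dividing each gap of mass $M>\alpha$ into $\lceil M/\alpha\rceil$ pieces of equal mass. Each piece has mass in $(\alpha/2,\alpha]$, so (a) and (b) hold. A divided gap has at least two pieces. Hence a triple of consecutive gaps that contains a new piece has one at an end. That piece and the remaining pair each have mass greater than $\alpha/2$, so (c) holds.

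Put $X_n=\{\lceil x\rceil:x\in P_n\}$. This schedule is nested. Suppose that $P_n$ has $3i+j$ gaps, with $0\le j\le2$. Then $Y_n\ge i\alpha$, and $Y_n\ge(i+\frac12)\alpha$ if $j=2$. In every case
$$|X_n|\le3i+j-1\le3Y_n/\alpha=4Y_n .$$

By (a), $X_n$ meets every interval with $y_n[r,t]>3/4$. The schedule is therefore feasible, and the relaxation pays at least a quarter of the penalty of every unspanned window. □

## 8. CONCLUSIONS

With stationary setup costs and nonnegative echelon holding costs, dynamic lot sizing on an arbitrarily directed tree can be approximated within $O(\log k)$. No analysis based on the standard relaxation can improve this order. Every circuitless network admits a ratio logarithmic in the smaller of the number of items and the number of periods. On trees, nested schedules admit the ratio 4.

The constants in Theorem 3.4 have not been optimized, and it improves on a ratio of $k$ only for deep networks. Theorem 6.1 limits the relaxation and is not a hardness result. Its instances also use time-varying holding costs. We have not determined whether all arbitrarily directed trees admit a constant ratio when holding costs are constant over time.
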